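# A Simple Tester for Parameterized Uniformity in the Huge Object Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Sen, and Yang showed that, in the Huge Object Model, uniformity over an unknown set of $m$ strings in $\{0,1\}^n$ can be tested adaptively with a tradeoff between samples and queries. We give a short, self-contained proof of their theorem, with a better dependence on the distance parameter. The new tester reads a few samples in full, discards those that resemble a string from an independent batch, and checks that the rest have probability $1/m$. It does not search for heavy elements or count three-way collisions. Its analysis consists of three elementary lemmas, and the only tail bounds it uses are those of Markov and Chebyshev.

## 1 Introduction

A distribution tester must decide, from few samples, whether an unknown distribution has a given property or is far from having it. In the Distribution over Huge Objects (DoHO) model of Goldreich and Ron [GR23], the samples are $n$-bit strings and the tester is also charged for each bit it reads. A basic property in this model is *$m$-uniformity*: being uniform on some set of exactly $m$ strings.

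At constant distance, $m$-uniformity can be tested with $\tilde O(m)$ samples and $\tilde O(m)$ queries [GR23], or with $O(m^{2/3})$ samples and $O(m^{2/3}n)$ queries [CSY25]. The main theorem of Canonne, Sen, and Yang [CSY26, Theorem 3.1] is a tradeoff between the two resources. For every $\tau\ge1$ and distance $\varepsilon\ge\Omega(\tau/m)$, it gives an adaptive tester using

$$
\tilde O\Big(\tau+\frac{m^{1/2}}{\varepsilon^{9/2}}+\frac{m^{2/3}}{\varepsilon^{13/3}}\Big)\text{ samples}
\quad\text{and}\quad
\tilde O\Big(\frac{\tau}{\varepsilon}+\frac{m^2n}{\varepsilon^{13}\tau^2}\Big)\text{ queries.}
\tag{1}
$$

**The known proof, and our focus.** The only proof of (1) that we know is the original one. It builds a clustered surrogate of the input, finds the heavy clusters, and compares the mass, $\ell_2$ norm and $\ell_3$ norm of what remains. This takes four subroutines and thirteen auxiliary statements, two of them imported from [GR23] and [DKS18]. Much of the effort goes into the norms, which are needed because the support is unknown.

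> *Can the tester sample a small part of the support, and then run an ordinary identity test on that known set?*

We show that it can, and that the whole tradeoff follows. The lower bounds of [CSY26] are separate results, which we do not revisit.

### 1.1 Our results and techniques

**Theorem 1.1** (Informal; see Theorem 3.1). *The bounds (1) hold. In fact, $m$-uniformity can be tested with $O(s)$ samples and $\tilde O(s/\varepsilon)+O(m^2n/(\varepsilon^4\tau^2))$ queries, where $s=\tau+m^{2/3}/\varepsilon^{4/3}+m^{1/2}/\varepsilon^2$.*

| Task | In [CSY26] | Here |
|---|---|---|
| Avoid reading spurious collisions | Estimate cluster masses and threshold them | Discard whatever matches one of $\tau$ samples |
| Keep the distance in the remaining part | Good sequences, a surrogate distribution, transport of pseudo-distributions | Round to a list of $m$ strings (Lemma 3.3) |
| Handle the unknown support | An inequality between mass, $\ell_2$ norm and $\ell_3$ norm | Sample a known subset (Lemma 3.4) |
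| Decide | A mass estimate, two sanity checks, two norm comparisons | One statistic and one threshold (Lemma 3.5) |

Table 1: The two proofs side by side.

### 1.2 The adaptive tester

Take $\varepsilon$ to be constant in this overview. The tester rests on two observations.

(i) *A few known strings suffice.* Draw $k$ samples, called *probes*, and read them in full. If the input is $m$-uniform, each probe has probability exactly $1/m$. If it is far from $m$-uniform, their probabilities differ from $1/m$ by $\Omega(1/m)$ on average. Telling these cases apart is an identity test on $k$ known strings. It needs about $\sqrt k$ hits on them, and hence a *pool* of $b\approx m/\sqrt k$ further samples.

(ii) *Crowded probes can be discarded at random.* Say that two strings *match* if they agree on a short random list of coordinates. To count hits, we need only read the pool samples that match a probe. To make such matches rare, draw $\tau$ further samples, called *anchors*, and discard every probe that matches an anchor. By symmetry, a probe matches a given pool sample and none of the anchors with probability at most $1/(\tau+1)$. Soundness survives, because the discarded mass lies near $\tau$ points, and rounding it to multiples of $1/m$ costs only $\tau/m$.

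About $k+kb/\tau$ samples are therefore read in full. For $\tau\ge m^{2/3}$, the choice $k=(m/\tau)^2$ gives $b\approx\tau$, and the full reads cost $O(m^2n/\tau^2)$ queries.

### 1.3 Related work

We keep two ideas from [CSY26]: a small number of clusters may be ignored, and a sample is worth reading in full when it collides on a few coordinates. Comparing strings on random coordinates, moving them to representatives, and separating repeated strings by overwriting $\log m$ bits all come from [GR23].

Uniformity over an unknown set was introduced by Batu and Canonne [BC17], who tested it through second and third moments. Diakonikolas, Kane, and Stewart [DKS18] found its optimal sample complexity in the standard model, which is $m^{2/3}/\varepsilon^{4/3}+m^{1/2}/\varepsilon^2$ in our notation. Their work is the closest precedent for observation (i). For $\varepsilon<m^{-1/4}$ they draw $\Omega(m)$ samples and test uniformity on the set observed, while for larger $\varepsilon$ they use third moments. The error $e_x$ defined in Section 3 also appears in their analysis. Lemma 3.4 shows that a much smaller observed set will do, which is what lets us drop third moments.

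Diakonikolas, Gouleakis, Kane, and Rao [DGKR19] compare a small stored sample with a large one to test uniformity on a known domain with little memory. Using a random sample in place of learning the heavy elements is in the spirit of the flattening technique of Diakonikolas and Kane [DK16]. Lemma 3.4 uses Horvitz–Thompson weights [HT52], and Lemma 3.5 is a version of the standard $\ell_2$ test (see, e.g., [CDVV14]). No result from these papers is assumed in the proof of Theorem 3.1.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathrm{d_H}$ for the relative Hamming distance, and $\tilde O$ hides polylogarithmic factors. For a sequence $J$ of coordinates, $x_J$ is the restriction of the string $x$ to $J$. We use Poissonization: among $\mathrm{Poi}(b)$ samples from $D$, the numbers of copies of the different strings $x$ are independent, with laws $\mathrm{Poi}(bD(x))$.

**Definition 2.1** (Earth mover distance). For distributions $P,Q$ on $\{0,1\}^n$, $\mathrm{d_{EM}}(P,Q)$ is the minimum of $\mathbb E[\mathrm{d_H}(x,y)]$ over all couplings of $x\sim P$ and $y\sim Q$.

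This is a metric. Since $\mathrm{d_H}\le1$, it satisfies $\mathrm{d_{EM}}(P,Q)\le\frac12\|P-Q\|_1$.

**Definition 2.2** (Testing $m$-uniformity in the DoHO model). Let $m\le 2^n$. A tester draws independent samples from an unknown distribution $D$ on $\{0,1\}^n$. It sees them only through adaptive queries, each revealing one bit of one sample. With probability at least $2/3$, it must accept if $D$ is $m$-uniform, and reject if $D$ is *$\varepsilon$-far*, meaning that $\mathrm{d_{EM}}(D,U)\ge\varepsilon$ for every $m$-uniform $U$.

## 3 A simple adaptive tester for $m$-uniformity

We now state and prove the theorem. The constant $100$ in its hypothesis is the one used in [CSY26, Lemma 3.12].

**Theorem 3.1.** *Let $1\le\tau\le m$ and $100\tau/m\le\varepsilon\le1$, and put*

$$
s=\tau+\frac{m^{2/3}}{\varepsilon^{4/3}}+\frac{m^{1/2}}{\varepsilon^2}.
$$

*Then $m$-uniformity can be tested in the DoHO model with $O(s)$ samples and $O\big(\frac{s\log m}{\varepsilon}+\frac{m^2n}{\varepsilon^4\tau^2}\big)$ queries.*

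**Corollary 3.2.** *Under the same hypotheses, the bounds (1) hold.*

*Proof.* The sample bound is immediate. For the query bound, note that $s/\varepsilon\le\tau/\varepsilon+2m^{2/3}/\varepsilon^3$ and

$$
\frac{m^{2/3}}{\varepsilon^3}=\Big(\frac\tau\varepsilon\Big)^{2/3}\Big(\frac{m^2}{\varepsilon^7\tau^2}\Big)^{1/3}\le\frac\tau\varepsilon+\frac{m^2}{\varepsilon^7\tau^2}.\qquad\square
$$

For constant $\varepsilon$ and $m\ge n$, taking $\tau=\Theta(m^{2/3}n^{1/3})$ makes both complexities $\tilde O(m^{2/3}n^{1/3})$. For $m<n$, the $\tilde O(m)$ tester of [GR23] already meets that bound.

By rounding down, we may assume that $\tau$ is an integer. Set

$$
\ell=\Big\lceil\frac{100\ln m}{\varepsilon}\Big\rceil,\qquad
k=\Big\lceil\min\Big\{m,\ \frac{5m^{2/3}}{\varepsilon^{4/3}},\ \frac{m^2}{\varepsilon^4\tau^2}\Big\}\Big\rceil,\qquad
\delta=\frac{\varepsilon}{12},\qquad
b=\frac{400\,m}{\delta^2\sqrt k}.
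$$

Since $m\ge100\tau/\varepsilon\ge 100/\varepsilon$, each term of the minimum is at least $100/\varepsilon$. Hence

$$
100/\varepsilon\le k\le m. \tag{2}
$$

---

**Algorithm 1** The $m$-uniformity tester

Every sample is queried on the coordinates $J$ chosen in Step 1. Strings $x$ and $y$ *match* if $x_J=y_J$.

1. If $n>\ell$, choose $J\in[n]^\ell$ uniformly at random and draw $\tau$ samples, the *anchors*. If $n\le\ell$, take $J=(1,\dots,n)$ and no anchors. Write $L\subseteq\{0,1\}^n$ for the set of strings that match no anchor.
2. Draw $k$ samples, the *probes*, and read them in full. Let $S$ be the set of distinct probes that lie in $L$.
3. Draw two independent *pools* of $\mathrm{Poi}(b)$ samples each. Read in full every pool sample that matches a string of $S$. This determines, for each $x\in S$, the numbers $B_x$ and $C_x$ of copies of $x$ in the two pools.
4. Accept if and only if
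$$
Z:=\sum_{x\in S}\Big(\frac{mB_x}{b}-1\Big)\Big(\frac{mC_x}{b}-1\Big)<\frac{k\delta^2}{2}.
$$

---

For the analysis, write

$$
u_x=mD(x),\qquad e_x=\min\{u_x,\,|u_x-1|\},\qquad R=\sum_{x\in L}e_x .
$$

Thus $e_x$ is the distance from $u_x$ to $\{0,1\}$, and it vanishes for all $x$ exactly when $D$ is $m$-uniform. We need three lemmas, all proved in Section A. The first says that a far distribution keeps much of its error inside $L$.

**Lemma 3.3** (The error survives the anchors). *If $D$ is $\varepsilon$-far, then $R\ge\varepsilon m/2$ with probability at least $0.95$ over Step 1.*

The second passes this error on to the probes.

**Lemma 3.4** (The probes inherit the error). *Fix any $L$ for which $R\ge\varepsilon m/2$. Then $\sum_{x\in S}|u_x-1|\ge k\delta$ with probability at least $0.92$ over Step 2.*

The third is the identity test on the known set $S$.

**Lemma 3.5** (The pools detect the error). *Fix any $S$ with $|S|\le k$. With probability at least $0.95$ over Step 3, the tester (i) accepts if $u_x=1$ for all $x\in S$, and (ii) rejects if $\sum_{x\in S}|u_x-1|\ge k\delta$.*

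*Proof of Theorem 3.1.*

**Completeness.** If $D$ is $m$-uniform, every probe $x$ has $u_x=1$. By Lemma 3.5(i), the tester accepts with probability at least $0.95$.

**Soundness.** If $D$ is $\varepsilon$-far, apply Lemmas 3.3, 3.4 and 3.5(ii) in turn. The tester rejects except with probability $0.05+0.08+0.05=0.18$.

**Sample complexity.** The expected number of samples is at most $\tau+k+2b$. By the choice of $k$, we have $k=O(m^{2/3}/\varepsilon^{4/3})$ and

$$
b=O\Big(\frac{m}{\varepsilon^2\sqrt k}\Big)=O\Big(\max\Big\{\frac{m^{1/2}}{\varepsilon^2},\ \frac{m^{2/3}}{\varepsilon^{4/3}},\ \tau\Big\}\Big).
$$

The expectation is therefore $O(s)$.

**Query complexity.** Reading all samples on $J$ costs $O(s\ell)$ queries in expectation. If $n\le\ell$, nothing remains to be read.

If $n>\ell$, consider a probe $x$ and a pool sample $y$. The event "$x\in L$ and $y$ matches $x$" says that, among $y$ and the $\tau$ anchors, only $y$ matches $x$. Given $x$ and $J$, these $\tau+1$ samples are i.i.d., so the event has probability at most $1/(\tau+1)$. The expected number of samples read in full is thus at most

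$$
k+\frac{2bk}{\tau+1}=O\Big(k+\frac{m\sqrt k}{\varepsilon^2\tau}\Big)=O\Big(\frac{m^2}{\varepsilon^4\tau^2}\Big),
$$

and each of them costs $n$ queries.

Finally, to make both bounds hold in the worst case, halt and reject if either cost is about to exceed $20$ times the above bound on its expectation. By Markov's inequality this happens with probability at most $0.1$. The total error probability is at most $0.28<1/3$. $\square$

## References

- [BC17] Tuğkan Batu and Clément L. Canonne. Generalized uniformity testing. In: *FOCS*. 2017, pp. 880–889.
- [CDVV14] Siu-On Chan, Ilias Diakonikolas, Gregory Valiant, and Paul Valiant. Optimal algorithms for testing closeness of discrete distributions. In: *SODA*. 2014.
- [CSY25] Clément L. Canonne, Sayantan Sen, and Joy Qiping Yang. Settling the complexity of testing grainedness of distributions, and application to uniformity testing in the Huge Object Model. In: *ITCS*. 2025, 26:1–26:19.
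- [CSY26] Clément L. Canonne, Sayantan Sen, and Joy Qiping Yang. Parameterized uniformity testing in the Huge Object Model. Manuscript, 2026.
- [DGKR19] Ilias Diakonikolas, Themis Gouleakis, Daniel M. Kane, and Sankeerth Rao. Communication and memory efficient testing of discrete distributions. In: *COLT*. 2019. arXiv:1906.04709.
- [DK16] Ilias Diakonikolas and Daniel M. Kane. A new approach for testing properties of discrete distributions. In: *FOCS*. 2016. arXiv:1601.05557.
- [DKS18] Ilias Diakonikolas, Daniel M. Kane, and Alistair Stewart. Sharp bounds for generalized uniformity testing. In: *NeurIPS*. 2018. arXiv:1709.02087.
- [GR23] Oded Goldreich and Dana Ron. Testing distributions of huge objects. In: *TheoretiCS* 2 (2023), Article 12. arXiv:2212.12802.
- [HT52] Daniel G. Horvitz and Donovan J. Thompson. A generalization of sampling without replacement from a finite universe. In: *J. Amer. Statist. Assoc.* 47 (1952), pp. 663–685.

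## A Deferred proofs from Section 3

*Proof of Lemma 3.3.* We turn $D$ into an $m$-uniform distribution in three moves.

**Moving to the anchors.** Let $f(x)$ be the first anchor that matches $x$, or $x$ itself if $x\in L$. Let $P$ be the law of $f(x)$ for $x\sim D$. If there are no anchors, then $P=D$. Otherwise, fix $x$ and the anchors. An anchor at distance more than $\varepsilon/100$ from $x$ matches $x$ with probability at most $(1-\varepsilon/100)^\ell\le1/m$ over $J$. A union bound over the anchors gives

$$
\mathbb E[\mathrm{d_{EM}}(D,P)]\le\mathbb E[\mathrm{d_H}(x,f(x))]\le\frac{\varepsilon}{100}+\frac\tau m\le\frac{\varepsilon}{50},
$$

where the expectations are over Step 1 and $x\sim D$. By Markov's inequality, $\mathrm{d_{EM}}(D,P)\le0.4\varepsilon$ with probability at least $0.95$. Assume that this holds.

**Rounding.** The distribution $P$ equals $D$ on $L$, and its remaining mass lies on the anchors. For $x\in L$, let $g(x)\in\{0,1\}$ be nearest to $u_x$. For $x\notin L$, let $g(x)=\lfloor mP(x)\rfloor$. Then

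$$
\|mP-g\|_1\le R+\tau .
$$

Form a list with $g(x)$ copies of each string $x$. Its length differs from $m$ by at most $R+\tau$. Bring the length to exactly $m$ by deleting entries or by appending strings not yet listed, which is possible because $m\le2^n$. This changes the multiplicities by at most $R+\tau$ in total. The law $Q$ of a uniformly random entry therefore satisfies

$$
\mathrm{d_{EM}}(P,Q)\le\tfrac12\|P-Q\|_1\le\frac{R+\tau}{m}.
$$

**Removing repetitions.** If $n\le\ell$, there are no anchors, so the entries are already distinct. If $n>\ell$, make them distinct by overwriting the first $\lceil\log_2m\rceil$ bits of the $i$-th entry with the binary expansion of $i-1$. Since $m\ge100$, we have $\lceil\log_2 m\rceil\le2\ln m\le\varepsilon n/50$. In both cases, $Q$ is within $\varepsilon/50$ of an $m$-uniform distribution.

As $D$ is $\varepsilon$-far, the triangle inequality gives

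$$
\varepsilon\le0.4\varepsilon+\frac{R+\tau}{m}+0.02\varepsilon\le\frac Rm+0.43\varepsilon .
$$

Hence $R\ge\varepsilon m/2$. $\square$

*Proof of Lemma 3.4.* Strings of probability zero contribute to neither $R$ nor $S$, so we omit them. For $x\in L$, let $q_x=\Pr[x\in S]$. Since $1-q_x\le \exp(-kD(x))\le1/(1+kD(x))$, we have

$$
\frac1{q_x}\le1+\frac{m}{ku_x}. \tag{3}
$$

The variable $W=\sum_{x\in S}e_x/q_x$ has mean $R$. The indicators of the events $x\in S$ have nonpositive covariances, because for distinct $x,y\in L$,

$$
\Pr[x\notin S,\ y\notin S]=(1-D(x)-D(y))^k\le(1-q_x)(1-q_y).
$$

Using (3) and $e_x\le u_x$, we get

$$
\operatorname{Var}W\le\sum_{x\in L}e_x^2\Big(\frac1{q_x}-1\Big)\le\frac mk\sum_{x\in L}\frac{e_x^2}{u_x}\le\frac{mR}{k}.
$$

By Chebyshev's inequality and (2),

$$
\Pr[W<R/2]\le\frac{4m}{kR}\le\frac{8}{k\varepsilon}\le0.08 .
$$

It remains to compare $W$ with the sum in the lemma. We have $e_x/u_x\le2|u_x-1|$: this follows from $e_x\le|u_x-1|$ if $u_x\ge1/2$, and from $e_x\le u_x$ otherwise. By (3) and $k\le m$,

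$$
\frac{e_x}{q_x}\le e_x+\frac mk\cdot\frac{e_x}{u_x}\le\frac{3m}{k}\,|u_x-1| .
$$

So whenever $W\ge R/2$,

$$
\sum_{x\in S}|u_x-1|\ge\frac{kW}{3m}\ge\frac{k\varepsilon}{12}=k\delta.\qquad\square
$$

*Proof of Lemma 3.5.* By Poissonization, all the factors in $Z$ are independent. The two factors indexed by $x$ each have mean $u_x-1$ and variance $v_x=mu_x/b$. Writing $v=(v_x)_{x\in S}$, we obtain

$$
\mu:=\mathbb E Z=\sum_{x\in S}(u_x-1)^2,\qquad
\operatorname{Var}Z=\sum_{x\in S}\big(2(u_x-1)^2v_x+v_x^2\big)\le2\mu\|v\|_2+\|v\|_2^2 .
$$

Put $M=\max\{\mu,k\delta^2\}$. By the triangle inequality, $(\sum_{x\in S}u_x^2)^{1/2}\le\sqrt k+\sqrt\mu$. The choice of $b$ then gives

$$
\|v\|_2\le\frac mb\big(\sqrt k+\sqrt\mu\big)=\frac{k\delta^2+\delta\sqrt{k\delta^2\mu}}{400}\le\frac M{200}.
$$

Thus $\operatorname{Var}Z\le M^2/80$. By Chebyshev's inequality, $|Z-\mu|<M/2$ with probability at least $0.95$. Assume that this holds.

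In case (i), $\mu=0$ and $M=k\delta^2$. So $Z<k\delta^2/2$ and the tester accepts.

In case (ii), the Cauchy–Schwarz inequality gives $\mu\ge(k\delta)^2/k=k\delta^2$. So $M=\mu$ and $Z>\mu/2\ge k\delta^2/2$, and the tester rejects. $\square$
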